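\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\kk}{\mathbf k}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\us}{\underline s}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ac}{ac}
\DeclareMathOperator{\tal}{Tal}

\title{Higher-order talwegs, rivers, and the exact complexity exponent of gradient descent}
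\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \L ojasiewicz inequality bounds the running time of gradient descent in terms of the slope along the talweg. We determine the true exponent of this running time for an arbitrary real analytic function on a compact sublevel set. For the usual stopping criteria, the worst-case time to reach accuracy $\eps$ lies between $c\,\eps^{-\beta}$ and $\eps^{-\beta-o(1)}$, where $\beta$ is a rational number. It is the same for the gradient flow and for every constant step in $(0,2/L)$. It is also the limit, with error $O(1/N)$, of the exponents of talwegs of order $N$, which minimize the first $N$ time derivatives of the flow instead of the slope alone. At an isolated minimizer, $\beta$ is the value predicted by the \L ojasiewicz inequality. In general it is a different invariant. For a family of polynomials in two variables, gradient trajectories converge uniformly at the rate $t^{-3/10}$, while the power given by the optimal \L ojasiewicz exponent is arbitrarily small.
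\end{abstract}

\section{Introduction}

How long does gradient descent take on a given function? For real analytic functions the standard answer goes back to \L ojasiewicz \cite{Loj}. If $\min f=0$ and $|\nabla f|\ge cf^{\theta}$ with $\theta>1/2$, the gradient flow reaches the level $\eps$ in time $O(\eps^{1-2\theta})$. This argument and its discrete versions \cite{AMA,AB} are behind most of the convergence rates known in nonconvex optimization. Its geometric content is the talweg, the locus of least slope on the level sets \cite{Kur,DK,BDLM}: no trajectory loses height more slowly than a point that always has the slope of the talweg.

The bound describes the dynamics only if trajectories do follow the talweg. B\'egout, Bolte, Mariotti and Silva \cite{BBMS} showed that they do near a nondegenerate minimizer with simple spectrum. Almost all of them align with the talweg, and volume gathers around it, a phenomenon these authors liken to the formation of rivers. In a degenerate landscape, however, the flow may cut across the talweg. We ask what then takes its place, and what the running time really is.

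We answer both questions with no assumption on the critical set. Let $T_\gamma(\eps)$ be the largest time, over all initial points in a compact sublevel set, that the gradient method with step $\gamma$ needs to meet a criterion such as $|\nabla f|^2\le\eps$ or $f-\min f\le\eps$. The value $\gamma=0$ stands for the flow. Our main result, Theorem~\ref{th:main}, gives a \emph{rational} number $\beta$, independent of $\gamma$, such that
\[
c\,\eps^{-\beta}\le T_\gamma(\eps)\le \eps^{-\beta-o(1)} .
\]
Since $T_\gamma$ is not subanalytic, even the existence of an exponent is not a formal consequence of tameness. The exponent can nevertheless be found without integrating the flow, from a hierarchy of talwegs of higher order (Theorem~\ref{th:formula}). It is realized along a subanalytic family of arcs that we call rivers (Theorem~\ref{th:rational}). At an isolated degenerate minimizer the classical talweg gives the exact asymptotics of the flow (Proposition~\ref{prop:comparison}). For nonisolated minimizers, $\beta$ may lie strictly between the values suggested by the growth of $f$ and by its gradient inequality (Proposition~\ref{prop:example}).

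Earlier sharp results are of three kinds. First, the growth and gradient exponents determine each other for convex functions \cite{BNPS}, at isolated zeros \cite{Gw}, and in the Morse--Bott regime \cite{RB}. In those cases they determine $\beta$ as well. Second, lower bounds are known for whole classes of functions that satisfy a gradient inequality, see e.g.\ \cite{MKT}. They do not give the running time on a prescribed function. Third, a single convergent trajectory is now well understood. Its secants converge \cite{KMP}, it has an exact rate with a rational exponent unless it converges exponentially \cite{CH}, and it does not oscillate \cite{Ding,DJK}. These theorems concern the tail of one trajectory, whereas the worst initial point changes with $\eps$. In our example every trajectory has $f(x(t))=O(t^{-2})$, yet the uniform rate is $t^{-8/5}$. The delay comes from bottlenecks like those near a saddle-node bifurcation \cite{Kuehn}, and no trajectory meets more than one of them.

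The main analytic step is a regularity theorem. Every gradient trajectory of duration $T$ has a point where its $k$th derivative is $O(T^{-k})$ for all $k$ up to any given order, with constants independent of the trajectory (Theorem~\ref{th:slow}). Recognizing slow motions by their derivatives is an idea from the theory of stiff equations \cite{Kreiss,GKKZ}, where a separation of time scales is assumed. We have no such separation, and we use instead an energy estimate and an improvement-of-flatness scheme in the manner of De Giorgi and Campanato. Rationality rests on Scanlon's theorem on valued differential fields \cite{Scanlon,ADH}. Its statement and the computations for the example are in the Appendix.

\section{Talwegs of higher order and rivers}

\subsection{Preliminaries}

The space $\RR^d$ carries its Euclidean structure, $B$ is its closed unit ball, and $|J|$ is the length of an interval $J$. We write $[f\le r]$, $[g\ge\eps]$, and so on, for sublevel and superlevel sets.

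\begin{assumption}[Standing assumption]\label{ass}
The functions $f,g$ are real analytic on an open subset of $\RR^d$. The set $U$ is a compact connected component of $[f\le\bar r]$, where $\bar r$ is a regular value of $f$. With $Z=\{x\in U:\nabla f(x)=0\}$,
\begin{equation}\label{eq:g}
g=0\ \text{ on }Z,\qquad |\nabla f|^2\le Cg\ \text{ on }U.
\end{equation}
The step $\gamma$ belongs to $[0,2/L)$, where $L=\max_U\|\nabla^2f\|$.
\end{assumption}

The function $g$ is the stopping criterion. One may always take $g=|\nabla f|^2$, and saddle points are then allowed. One may take $g=f-\min_Uf$ when $Z$ consists of the minimizers of $f$ on $U$. Note that $Z$ lies in the interior of $U$.

Set $\TT_0=[0,\infty)$ and $\TT_\gamma=\gamma\NN$ for $\gamma>0$. A \emph{trajectory} is a map $x\colon\TT_\gamma\to U$ such that
\[
\dot x=-\nabla f(x)\quad\text{if }\gamma=0,\qquad x(t+\gamma)=x(t)-\gamma\nabla f(x(t))\quad\text{if }\gamma>0.
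\]
Every point of $U$ starts a trajectory. For $\gamma>0$ the descent lemma shows that the segment $[x(t),x(t+\gamma)]$ lies in $U$, and that the step decreases $f$ by at least $\gamma(1-\gamma L/2)|\nabla f(x(t))|^2$. The \emph{running time} is
\[
T_\gamma(\eps)=\sup_{x(0)\in U}\ \inf\{t\in\TT_\gamma:\ g(x(t))\le\eps\}.
\]

The letters $c,C$ denote positive constants. They may depend on $f,g,U,\gamma$, on a degree $N$ and on the definable families in use. They never depend on a trajectory, a duration, or $\eps$.

\paragraph{Tame geometry.} \emph{Definable} means globally subanalytic, $f$ and $g$ being restricted to a compact subanalytic neighborhood of $U$. We freely use definable choice, analytic cell decomposition, Puiseux expansions and the \L ojasiewicz inequality \cite{DM}, together with the following facts.
\begin{itemize}
\item[(T1)] The members of a definable family of subsets of $\RR$ have a bounded number of components. The members of a definable family of maps of one variable are $C^1$ off a bounded number of points. If these maps are uniformly bounded, the integrals of the norms of their derivatives are uniformly bounded \cite{DM}.
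\item[(T2)] A Hausdorff limit of members of a bounded definable family of compact sets is definable \cite{LS}.
\item[(T3)] Let $\Theta_\lambda(m)$ be definable in $(\lambda,m)$, for $\lambda\in(0,1)$ and $m$ in an open box. If $\Theta_\lambda\to\Theta_0$ pointwise as $\lambda\to0$, then $D\Theta_\lambda(m)\to D\Theta_0(m)$ for $m$ outside a nowhere dense set. This follows from Puiseux's theorem with parameters \cite{Paw}.
\end{itemize}
By (T1), if a member of a definable family contains a grid of small enough mesh in $[1/4,3/4]$, it contains an interval of length $c$.

For polynomial maps $P$ of degree at most $N$ we use Markov's inequality
\begin{equation}\label{eq:markov}
\max_J|P'|\le 2N^2|J|^{-1}\max_J|P|.
\end{equation}
It implies that $|P|\ge\frac12\max_J|P|$ on a subinterval of length $c|J|$. Also, the maximum of $|P|$ on any subinterval of length $c|J|$ is comparable to its maximum on $J$.

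\subsection{Talwegs}

The next two lemmas are forms of the talweg argument of D'Acunto and Kurdyka \cite{DK}.

\begin{lemma}[Values at points of small slope]\label{lem:values}
Let $h$ range over a definable family of $C^1$ functions defined near a fixed compact definable set $W$. There is $n_0$ such that, for every $h$ and $K>0$, the set $h(W\cap[|\nabla h|\le K])$ is covered by $n_0$ intervals $[c_j-K,c_j+K]$. The centers $c_j$ may be chosen definably in $(h,K)$.
\end{lemma}

\begin{proof}
For $r$ in this set, choose definably $y(r)\in W$ with $h(y(r))=r$ and $|\nabla h(y(r))|\le K$. Differentiation gives $1\le K|y'(r)|$ almost everywhere. By (T1) the set has measure at most $CK$ and at most $C$ components. Definable choice gives the centers.
\end{proof}

Let $m(r)=\min\{|\nabla f(x)|:x\in U,\ f(x)=r\}$, and let $\pi(r)$ be a definable choice of a minimizer. The curve $\pi$ is the classical talweg.

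\begin{lemma}[Length of trajectories]\label{lem:length}
All trajectories have length at most $C$, and $T_\gamma(\eps)\le C\eps^{-C}$ for $\eps\le1$. Moreover, there is $a>0$ with the following property. For $T\ge C$, every trajectory has diameter at most $CT^{-a}$ on some interval $I\subset[0,T]$ with $|I|\ge cT$.
\end{lemma}

\begin{proof}
We have $1/m\le|\pi'|$ almost everywhere, so $1/m$ is integrable. Since it is definable, there is $a>0$ such that $\int_Y\dd r/m\le C|Y|^a$ for every interval $Y$ of values.

The part of a trajectory where $f\in Y$ has length at most $C\int_Y\dd r/m$. This is clear for the flow. Along a discrete step from $x$, the slope is at most $3|\nabla f(x)|$ and the total decrease of $f$ is at least $c|\nabla f(x)|^2$. So the step contributes at least $c|\nabla f(x)|$ to the integral.

This bounds the length. The bound on $T_\gamma$ follows, because $|\nabla f|\ge cg^{C}$ on $U$ by the \L ojasiewicz inequality. It also follows that $|\nabla f(x(t))|\le C/T$ for half of the times $t\le T$. By Lemma~\ref{lem:values}, a fixed proportion of these times have $f(x(t))$ in one interval $Y$ of length $C/T$. As $f(x(t))$ is monotone, it stays in $Y$ during an interval of length $cT$.
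\end{proof}

We may thus define the \emph{complexity exponent}
\begin{equation}\label{eq:beta}
\beta=\limsup_{\eps\to0}\frac{\log T_0(\eps)}{\log(1/\eps)}\in[0,\infty).
\end{equation}

The slope only measures the first derivative of a trajectory. The $k$th derivative of the flow at $x$ is the analytic vector field $X_k(x)$ given by
\[
X_1=-\nabla f,\qquad X_{k+1}=-DX_k\,\nabla f .
\]
For instance $X_2=\nabla^2f\,\nabla f$, and gradient extremals are the loci where $X_1$ and $X_2$ are collinear.

\begin{definition}[Talweg of order $N$]
The \emph{slope of order $N$} is $\sigma_N=\max_{1\le k\le N}|X_k|^{1/k}$. The \emph{talweg of order $N$} is the set $\tal_N(\eps)$ of minimizers of $\sigma_N$ over $U\cap[g\ge\eps]$.
\end{definition}

The minimal value is a positive definable function of $\eps$. Hence it is equivalent, as $\eps\to0$, to a constant times $\eps^{\beta_N}$, where the $\beta_N$ are rational and $\beta_1\ge\beta_2\ge\dots\ge0$.

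\subsection{Rivers and their shadows}

\begin{definition}[River]\label{def:river}
Let $A,S\ge1$ and $\eps\in(0,1]$. Let $p\colon[0,1]\to U$ be a $C^2$ arc and set $V=\max|p'|$. We call $p$ an \emph{$A$-river of duration $S$ at height $\eps$} if, on $[0,1]$,
\begin{gather}
g(p)\ge\eps,\qquad \big|S^{-1}p'+\nabla f(p)\big|\le A\,(V+\eps)\,S^{-2},\label{eq:river1}\\
V\le A,\qquad |p'|\ge V/A,\qquad |p''|\le AV.\label{eq:river2}
\end{gather}
\end{definition}

The error allowed in \eqref{eq:river1} has the size of the discretization error. This is why one notion serves for all steps.

\begin{proposition}[Rivers are shadowed by trajectories]\label{prop:shadow}
Fix $A$ and a definable family of arcs. If an arc of the family is an $A$-river of duration $S\ge C$ at height $\eps$, then $T_\gamma(\eps/4)\ge cS$.
\end{proposition}

\begin{proof}
Since $|\nabla f(p)|\le C/S$, the arc is close to $Z$. Near $Z$ the function $g$ is smooth and nonnegative, so $\sqrt g$ is Lipschitz. For large $S$, Definition~\ref{def:river} gives $|\nabla f(p)|\ge V/(2AS)-A\eps/S^2$. With \eqref{eq:g} and $\eps\le\sqrt{g(p)}$ this yields
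\begin{equation}\label{eq:Vg}
(V+\eps)/S\le C\sqrt{g(p(s))}\qquad\text{for all }s.
\end{equation}

Write $\nabla^2f(p(s))=Q(s)D(s)Q(s)^\top$ definably, with $Q$ orthogonal and $D=\mathrm{diag}(\lambda_i)$. By (T1) there is an interval of length $c$ on which $Q$ is $C^1$, $\|Q'\|\le C$, and each $\lambda_i$ is either nonnegative or negative. Let $J$ be a subinterval of length $\vartheta$, a small constant to be chosen. We look for a trajectory of the form
\[
x(t)=p(t/S)+Q(t/S)z(t),\qquad t\in SJ\cap\TT_\gamma .
\]
Write $\partial_\gamma z$ for $\dot z$ if $\gamma=0$, and for $(z(t+\gamma)-z(t))/\gamma$ otherwise. By Taylor's formula the equation for $x$ becomes $\partial_\gamma z=-D(t/S)z+R(t,z)$, where, for small $z$,
\[
|R(t,0)|\le e:=C(V+\eps)S^{-2},\qquad \|D_zR(t,z)\|\le C(S^{-1}+|z|).
\]
For $\gamma>0$ we have used $|p''|\le AV$ and $Q((t+\gamma)/S)^\top Q(t/S)=I_d+O(\gamma/S)$.

We apply the Lyapunov--Perron method. Solve $\partial_\gamma z_i=-\lambda_iz_i+w_i$ forward from the value $0$ at the first time if $\lambda_i\ge0$, and backward from the value $0$ at the last time if $\lambda_i<0$. All propagators then have modulus at most one, because $\gamma L<2$. So this defines a linear operator $\mathcal G\colon w\mapsto z$ of norm at most $\vartheta S$ for the supremum norm.

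On the ball of radius $2\vartheta Se\le C/S$, the map $z\mapsto\mathcal GR(\cdot,z)$ is $C\vartheta$-Lipschitz. It moves the center by at most $\vartheta Se$. For small $\vartheta$ it therefore has a fixed point, and $|z|\le C\vartheta\sqrt{g(p)}$ by \eqref{eq:Vg}. Decreasing $\vartheta$, we get $\sqrt{g(x(t))}\ge\frac23\sqrt\eps$ on $SJ\cap\TT_\gamma$.
\end{proof}

\begin{corollary}[Polynomial arcs]\label{cor:poly}
If $p\colon[0,1]\to U$ is polynomial of degree at most $N$ and satisfies \eqref{eq:river1} with $A$ fixed and $S\ge C$, then $T_\gamma(\eps/4)\ge cS$.
\end{corollary}

\begin{proof}
By \eqref{eq:markov}, $V\le C$, $|p''|\le CV$, and $|p'|\ge V/2$ on an interval of length $c$. Reparametrized over $[0,1]$, this subarc is a $C$-river of duration $cS$.
\end{proof}

\section{Slow arcs of gradient trajectories}

We now go in the opposite direction and find, in every long trajectory, an arc that is very close to a polynomial. The flow and the gradient method are treated together. An integer $N\ge2$ is fixed, and all polynomials in this section have degree at most $N$.

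\subsection{Preliminaries}

Choose $\delta_0>0$ such that $f$ is analytic near the closed $3\delta_0$-neighborhood $U'$ of $U$, and such that $\kappa:=\gamma\max_{U'}\|\nabla^2f\|<2$.

Consider a trajectory $x$ on an interval $[t_0,t_0+S]$. We call $s\in[0,1]$ a \emph{node} if $t_0+Ss\in\TT_\gamma$, and we call $\tau=\gamma/S$ the \emph{mesh}. A \emph{frame} consists of these data, a polynomial $p$ and a number $\delta\in(0,\delta_0]$, such that
\[
u(s):=\frac{x(t_0+Ss)-p(s)}{\delta}\in B\qquad\text{at every node }s.
\]
We extend the \emph{profile} $u$ affinely between nodes. We only consider frames of small mesh $\tau\le c$. Then $|p'|\le C$ by \eqref{eq:markov}, and $p(s)+\delta B\subset U'$ for all $s\in[0,1]$.

Set $q(s)=(p(s+\tau)-p(s))/\tau$, or $q=p'$ if $\tau=0$, and
\[
h(s,y)=S\delta^{-2}f(p(s)+\delta y)+\delta^{-1}\langle q(s),y\rangle,\qquad (s,y)\in[0,1]\times B.
\]
These functions belong to a single definable family, although they are not uniformly bounded. Below, $\nabla$ acts on $y$. If $\us$ is the last node not exceeding $s$, then
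\begin{equation}\label{eq:profile}
u'(s)=-\nabla h(\us,u(\us)),\qquad \tau\|\nabla^2h\|\le\kappa .
\end{equation}

The following curve selection estimate controls the dependence on time. Similar estimates appear in \cite{DD} and \cite[Lemma 4.2]{Ding}.

\begin{lemma}[Time derivatives in tame families]\label{lem:mu}
Let $F$ range over a uniformly bounded definable family of functions on sets $J\times B$, with $J\subset[0,1]$ an interval. Suppose each $F$ is $C^1$ except over finitely many values of $s$. Then $\mu(s)=\max_{y\in B}|\partial_sF|/(1+|\nabla F|)$ satisfies $\int_J\mu\le C$.
\end{lemma}

\begin{proof}
Choose a maximizer $y(s)$ definably. The chain rule gives $\mu\le|\frac{\dd}{\dd s}F(s,y(s))|+|y'|$ almost everywhere, and (T1) applies.
\end{proof}

\subsection{An energy estimate}

\begin{lemma}[Reverse Poincar\'e inequality]\label{lem:energy}
For every frame there is an interval $J\subset[0,1]$ with $|J|\ge c$ and $\int_J|u'|^2\le C$.
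\end{lemma}

\begin{proof}
\emph{Step 1: a descent path.} We find an interval $J_0$ with $|J_0|\ge c$ and a piecewise $C^1$ path $w\colon J_0\to B$, possibly with jumps, that has two properties. First, $\Gamma(s)=\nabla h(s,w(s))$ satisfies
\begin{equation}\label{eq:path}
\langle\Gamma,w'\rangle\le-c|\Gamma|^2+C,\qquad |u'|\le C(1+|\Gamma|).
\end{equation}
Second, the upward jumps of $h(s,w(s))$ add up to at most $C$. If $\gamma=0$, take $w=u$.

Let $\gamma>0$. The map $\tau\nabla h(s,\cdot)$ is $\kappa$-Lipschitz, and $|\tau\nabla h(s,u(s))|\le2$ at every node but the last. Thus $\max_B|\tau\nabla h(s,\cdot)|\le6$ at these nodes, and hence on an interval of length $c$. Apply Lemma~\ref{lem:mu} there to the components of $\tau\nabla h$. With (T1) we get an interval $J_0$, with $|J_0|\ge c$ and nodes as endpoints, such that $|\tau\partial_s\nabla h|\le C$ on $J_0\times B$. Put $\xi=\nabla h(\us,u(\us))$. Then
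\begin{equation}\label{eq:near}
|\nabla h(s,u(\us)-\lambda\tau\xi)-\xi|\le\kappa\lambda|\xi|+C\qquad\text{for }\lambda\in[0,1],\ s\in[\us,\us+\tau]\subset J_0 .
\end{equation}
Fix $\vartheta\in(0,1)$ with $\kappa\vartheta\le1/2$ and $\kappa(1+\vartheta)<2$, and set $w(s)=u(\us)-\vartheta(s-\us)\xi$. By \eqref{eq:near}, $|\Gamma-\xi|\le|\xi|/2+C$, which gives \eqref{eq:path}. At the node $\us+\tau$ the path jumps to $u(\us)-\tau\xi$. By \eqref{eq:near} the jump of $h$ is at most
\[
-\tau\int_\vartheta^1\big((1-\kappa\lambda)|\xi|^2-C|\xi|\big)\dd\lambda\le\tau(-c|\xi|^2+C|\xi|)\le C\tau .
\]
There are at most $1/\tau$ jumps.

\emph{Step 2: bands of values.} Let $K\ge1$. The constants in this step do not depend on $K$. Let $c_j(s)$, $j\le n_0$, be the centers given by Lemma~\ref{lem:values} for $h(s,\cdot)$ on $B$. Put
\[
\chi(z)=\frac z{\sqrt{1+z^2}},\qquad F_j(s,y)=\chi\Big(\frac{h(s,y)-c_j(s)}K\Big),\qquad e_j(s)=F_j(s,w(s)).
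\]
Let $\mu$ be the sum of the functions that Lemma~\ref{lem:mu} attaches to the $F_j$. Let $O_K$ be the set of $s\in J_0$ near which all $c_j$ are $C^1$ and at which $\mu(s)\le K$. It has at most $C$ components, and $J_0\setminus O_K$ has measure at most $C/K$.

Write $\chi_j'\in(0,1]$ for the value of $\chi'$ at $(h(s,w(s))-c_j(s))/K$. On $O_K$, away from jumps,
\[
e_j'\le\frac{\chi_j'}K\big(-c|\Gamma|^2+C\big)+\mu\Big(1+\frac{\chi_j'|\Gamma|}K\Big)\le-\frac{c\,\chi_j'|\Gamma|^2}{2K}+C(1+\mu).
\]
The second inequality uses Young's inequality and $\mu^2/K\le\mu$. Moreover $|e_j|\le1$, and the upward jumps of $e_j$ in $O_K$ add up to at most $C$. Therefore
\begin{equation}\label{eq:band}
\int_{O_K}\chi_j'|\Gamma|^2\le CK,\quad\text{and $e_j$ has variation at most $C$ on each component of }O_K.
\end{equation}
When $|\Gamma(s)|\le K$, some $j$ has $|e_j(s)|\le\chi(1)$, and so $\chi_j'\ge\chi'(1)$. Hence the set where $K/2<|\Gamma|\le K$ has measure at most $C/K$. Summing over dyadic values, the set where $|\Gamma|>K$ has measure at most $C/K$.

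\emph{Step 3.} Now fix $K$ so large that $O_K\cap[|\Gamma|\le K]$ has measure at least $|J_0|/2$. Then, for some $j$, one component of $O_K$ contains a set $E$ of measure at least $c$ on which $|e_j|\le\chi(1)$. Cut this component into intervals of length $\ell$, leaving one shorter piece. By \eqref{eq:band}, the variation of $e_j$ exceeds $\chi(2)-\chi(1)$ on at most $C$ of them. If $\ell$ is a small constant, one of the other intervals of length $\ell$ meets $E$. Call it $J$. On $J$ we have $|e_j|\le\chi(2)$, so $\chi_j'\ge\chi'(2)$. We conclude by \eqref{eq:band} and \eqref{eq:path}.
\end{proof}

\subsection{Polynomial approximation}

\begin{proposition}[Improvement of flatness]\label{prop:flat}
There is $\rho>0$ with the following property. For every frame of mesh at most $\rho$, there are an interval $J\subset[0,1]$ with $\rho\le|J|\le1/2$ and a polynomial $P$ such that $|u-P|\le|J|^N$ at all nodes of $J$.
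\end{proposition}

\begin{proof}
Otherwise, take frames that violate the statement for $\rho=1/n$, with profiles $u_n$ and potentials $h_n$. By Lemma~\ref{lem:energy}, a subsequence of $u_n$ converges to some $u$, uniformly and weakly in $H^1$, on a compact interval $J_*$ with $0<|J_*|\le1/2$. Then
\begin{equation}\label{eq:rough}
\max_J|u-P|\ge|J|^N\quad\text{for every interval $J\subset J_*$ and every polynomial }P.
\end{equation}
We may shrink $J_*$ freely. We shall contradict \eqref{eq:rough} by comparing $u$ with solutions of an analytic differential equation.

\emph{Step 1: the limit of the vector fields.} Let
\[
G_n=\{(s,y,-\nabla h_n(s,y)):(s,y)\in[0,1]\times B\}.
\]
Identify the last factor $\RR^d$ semialgebraically with an open ball. Along a subsequence the closures of the $G_n$ have a Hausdorff limit, which is definable by (T2). Let $\Lambda\subset[0,1]\times B\times\RR^d$ be its part at finite distance. It contains all cluster points of bounded sequences of points of the $G_n$. By definable choice, the same Hausdorff limit is reached as $\lambda\to0$ along the graphs $G_\lambda$ of a definable curve $\lambda\mapsto h_\lambda$ in our family.

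\emph{Step 2: a supporting manifold.} Among the definable sets that contain the graph of $u$ over some nondegenerate subinterval, choose one of least dimension $l+1$, and shrink $J_*$ to that subinterval. Taking closures does not increase dimension. So any given definable set of dimension at most $l$ can be avoided by shrinking $J_*$ again. By cell decomposition we may then write
\[
u(s)=\varphi(s,z(s)),
\]
where $z(s)$ consists of $l$ of the coordinates of $u(s)$, the map $\varphi$ is analytic and definable on an open set $\mathcal V\subset\RR^{1+l}$, and $D_z\varphi$ is injective. If $l=0$, then $u$ is analytic and \eqref{eq:rough} fails. Let $l\ge1$ and set
\[
\Xi(s,z)=\{D_z\varphi(s,z)^\top\zeta:\ (s,\varphi(s,z),\zeta)\in\Lambda\}.
\]

We claim that $\Xi(s,z)$ is finite outside a set of dimension at most $l$. If not, cell decomposition and definable choice give a definable $C^1$ map
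\[
\Theta_0(s,z,r)=(s,\varphi(s,z),\zeta(s,z,r))\in\Lambda
\]
on an open box of $\RR^{l+2}$, with $D_z\varphi^\top\partial_r\zeta\ne0$. Choose definably $\Theta_\lambda(s,z,r)\in G_\lambda$ converging to $\Theta_0(s,z,r)$. Because Hessians are symmetric, the form
\[
\dd s\wedge\textstyle\sum_i\dd\zeta_i\wedge\dd y_i
\]
vanishes on each $G_\lambda$. By (T3) its pullback by $\Theta_0$ vanishes at some point. Evaluating it on $(\partial_s,\partial_r,\partial_{z_j})$ gives $\langle\partial_r\zeta,\partial_{z_j}\varphi\rangle=0$ for all $j$. This contradiction proves the claim.

After shrinking $J_*$ and $\mathcal V$, the set $\Xi$ is thus given by finitely many analytic maps with disjoint graphs. Let $s_0$ be an interior point of $J_*$ at which $u$ is differentiable. Put $\zeta_0=u'(s_0)$ and $\Pi(s)=D_z\varphi(s,z(s))^\top$. At most one of the maps takes the value $\Pi(s_0)\zeta_0$ at $(s_0,z(s_0))$. Call it $\eta$, and set $\eta=0$ if there is none. By continuity, if $r_0>0$ is small and $J_*$ is a small neighborhood of $s_0$, then
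\begin{equation}\label{eq:branch}
s\in J_*,\quad (s,u(s),\zeta)\in\Lambda,\quad |\zeta-\zeta_0|\le2r_0\quad\Longrightarrow\quad\Pi(s)\zeta=\eta(s,z(s)).
\end{equation}
Define the analytic vector field $W=(D_z\varphi^\top D_z\varphi)^{-1}(\eta-D_z\varphi^\top\partial_s\varphi)$. Since $u'=\partial_s\varphi+D_z\varphi\,z'$, we have almost everywhere
\begin{equation}\label{eq:W}
|z'-W(s,z)|\le C|\Pi u'-\eta|.
\end{equation}

\emph{Step 3: quadratic improvement.} In the rest of the proof, constants may depend on $u$, $\varphi$, $\eta$ and $r_0$. Suppose that a compact interval $J\subset J_*$, a polynomial $P$ and a number $\alpha\in(0,1/2]$ satisfy
\begin{equation}\label{eq:hyp}
\max_J|u-P|\le\alpha|J|,\qquad\max_J|P'-\zeta_0|\le r_0 .
\end{equation}
We show that there are an interval $\tilde J\subset J$ and a polynomial $\tilde P$ with
\begin{equation}\label{eq:concl}
|\tilde J|=c_1|J|,\qquad\max_{\tilde J}|u-\tilde P|\le C_1(\alpha^2+|J|^N)|\tilde J|,
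\end{equation}
where $c_1\le1/2$ and $C_1$ do not depend on $J,P,\alpha$.

Let $p_n,\delta_n$ be the data of the $n$th frame. For large $n$, the polynomial $p_n+\delta_nP$ and the number $2\alpha|J|\delta_n$ define a frame on the time interval that corresponds to $J$. Apply Lemma~\ref{lem:energy} to it. The derivatives of the piecewise affine interpolants of $P$ tend uniformly to $P'$. So, along a subsequence, we obtain a fixed interval $\tilde J\subset J$ of length $c_1|J|$ with
\[
\limsup_n\int_{\tilde J}|u_n'-P'|^2\le C\alpha^2|J|.
\]
Where $|u_n'-P'|>r_0$, we have $|\Pi u_n'-\eta|\le C|u_n'-P'|^2$. Elsewhere on $\tilde J$, the function $\Pi u_n'-\eta$ tends uniformly to $0$. This follows by compactness from \eqref{eq:branch}, because $(\us,u_n(\us),u_n'(s))\in G_n$. Weak lower semicontinuity now gives
\[
\int_{\tilde J}|\Pi u'-\eta|\le C\alpha^2|J|.
\]
Let $\tilde z$ solve $\tilde z'=W(s,\tilde z)$ and agree with $z$ at the left end of $\tilde J$. If $J_*$ was taken small enough, $\tilde z$ exists on $\tilde J$, and both graphs stay in a fixed compact convex subset of $\mathcal V$. By \eqref{eq:W} and Gronwall's lemma, $|z-\tilde z|\le C\alpha^2|J|$. The Taylor polynomial $\tilde P$ of degree $N$ of $\varphi(s,\tilde z(s))$ at that endpoint satisfies \eqref{eq:concl}.

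\emph{Step 4: iteration.} Choose $\alpha_0\le1/2$ with $C_1\alpha_0\le c_1^N/2$ and $8N^2\alpha_0/c_1\le r_0$. Let $P_0$ be the affine tangent to $u$ at $s_0$. Choose $J_0\ni s_0$ so small that \eqref{eq:hyp} holds for $(J_0,P_0,\alpha_0)$ and $C_1|J_0|^N\le\alpha_0c_1^N/2$.

Step 3 then produces triples $(J_k,P_k,\alpha_k)$ that satisfy \eqref{eq:hyp}, with $|J_k|=c_1^k|J_0|$ and $\alpha_k=\alpha_0c_1^{Nk}$. The first condition in \eqref{eq:hyp} persists because $C_1(\alpha_k^2+|J_k|^N)\le\alpha_{k+1}$. The second persists because \eqref{eq:markov} gives $|P_{k+1}'-P_k'|\le4N^2\alpha_k/c_1$ on $J_{k+1}$, and these bounds add up to at most $r_0$. Thus $\max_{J_k}|u-P_k|=O(|J_k|^{N+1})$, which contradicts \eqref{eq:rough}.
\end{proof}

\begin{theorem}[Long trajectories contain slow arcs]\label{th:slow}
Let $a$ be as in Lemma~\ref{lem:length}. For every $N\ge2$ there is $C$ such that the following hold for every trajectory and every $T\ge C$.

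{\rm(i) (Polynomial arcs)} For each $S\in[C,T/C]$ there are an interval $I\subset[0,T]$ of length $S$ and a polynomial $p$ of degree at most $N$ with $|x-p|\le C(S/T)^N$ on $I\cap\TT_\gamma$.

{\rm(ii) (Slow points)} If $\gamma=0$, there is $t\in[0,T]$ such that $|X_k(x(t))|\le CT^{-k-a}$ for $1\le k<N$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:length} gives a frame on an interval $I_0$ with $|I_0|\ge cT$, with a constant polynomial $p_0$ and with $\delta=CT^{-a}$. Iterating Proposition~\ref{prop:flat}, we obtain nested compact intervals $I_j$ and polynomials $p_j$ in the variable $t$ such that
\[
\rho\le|I_{j+1}|/|I_j|\le1/2,\qquad |x-p_j|\le\delta\,(|I_j|/|I_0|)^N\ \text{ on }I_j\cap\TT_\gamma .
\]
The construction continues as long as $\gamma\le\rho|I_j|$. For (i), take a subinterval of the last $I_j$ of length at least $S$. That $I_j$ has length at most $S/\rho$.

If $\gamma=0$, the intervals shrink to a point $t$. For $1\le k<N$, inequality \eqref{eq:markov} gives
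\[
|p_{j+1}^{(k)}(t)-p_j^{(k)}(t)|\le CT^{-a-N}|I_j|^{N-k}.
\]
Summing over $j$, we get $|p_j^{(k)}(t)|\le CT^{-a-k}$. On $I_j$, the polynomial $p_j$ differs from the Taylor polynomial of degree $N$ of $x$ at $t$ by $O(|I_j|^N)$. By \eqref{eq:markov} again, $p_j^{(k)}(t)\to x^{(k)}(t)=X_k(x(t))$.
\end{proof}

\section{The complexity exponent of the gradient flow}

\subsection{The talweg formula}

\begin{theorem}[Higher-order talwegs compute the exponent]\label{th:formula}
For every $N\ge2$ and all small $\eps$ we have $T_0(\eps)\le C\eps^{-\beta_N}$. Moreover
\[
0\le\beta_N-\beta\le\frac{2\beta_N+1}N .
\]
In particular, $\beta=\lim_{N\to\infty}\beta_N$.
\end{theorem}

\begin{proof}
If $C\le T<T_0(\eps)$, Theorem~\ref{th:slow}(ii) with $N+1$ gives a point of $U$ where $g>\eps$ and $\sigma_N\le C/T$. This proves the first assertion, and hence $\beta\le\beta_N$.

For the other inequality we may assume $\beta_N(1-2/N)>1/N$. Take $x\in\tal_N(\eps)$ and set $T=1/\sigma_N(x)$, which is of order $\eps^{-\beta_N}$. As $\eps\to0$, the point $x$ approaches $Z$. Put
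\[
P(s)=x+\sum_{k=1}^N\frac{T^kX_k(x)}{k!}s^k,\qquad \ell=(\eps T^{-2})^{1/N}.
\]
The coefficients of $P$ are bounded, so $P([0,\ell])\subset U$ for small $\eps$. The map $T^{-1}P'+\nabla f(P)$ has a bounded $N$th derivative, and its derivatives of lower order vanish at $0$. Hence it is at most $C\ell^N=C\eps T^{-2}$ on $[0,\ell]$.

On the same interval, $g\circ P$ is within $C\ell^N=o(\eps)$ of its Taylor polynomial of degree $N-1$, whose value at $0$ is at least $\eps$. By \eqref{eq:markov} and $g\ge0$, we get $g\circ P\ge\eps/4$ on a subinterval of length $c\ell$. Corollary~\ref{cor:poly} applies to this subarc with $S=c\ell T\to\infty$. It gives $T_0(\eps/16)\ge c\,\eps^{1/N}T^{1-2/N}$, so $\beta\ge\beta_N(1-2/N)-1/N$.
\end{proof}

\begin{remark}
(a) (Computability) If $f,g$ are polynomials with rational coefficients and $\bar r\in\QQ$, each $\beta_N$ can be computed by quantifier elimination. So $\beta$ can be computed to any prescribed precision.

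(b) (The hierarchy need not stabilize) For $f=g=|x|^4$ one finds $\beta_N=\frac12+\frac1{4N}$. The rationality of $\beta$ therefore needs another argument.
\end{remark}

\subsection{Rationality and existence of rivers}

\begin{theorem}[The exponent is rational and is carried by a river]\label{th:rational}
The number $\beta$ is rational. If $\beta>0$, there are $\bar x\in Z$, finitely many positive rationals $r$ and analytic maps $y_r\colon[0,1]\to\RR^d$ such that, for all small $\eps$, the arc
\[
p_\eps(s)=\bar x+\sum_r\eps^ry_r(s)
\]
is a $C$-river of duration at least $c\,\eps^{-\beta}$ at height $c\,\eps$.
\end{theorem}

We first turn long trajectories into a solution of a differential equation in a field with value group $\RR$. Theorem~\ref{th:scanlon} transfers the equation to a field of Puiseux series. A truncated Puiseux solution is then realized by real analytic functions.

\begin{proof}
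We may assume $\beta>0$. Fix an integer $\bar b>\beta$ and set $M=2\bar b+1$.

\emph{Step 1: a point that is slow at all orders.} Choose $\eps_n\to0$ and $T_n<T_0(\eps_n)$ with $\log T_n/\log(1/\eps_n)\to\beta$. Apply Theorem~\ref{th:slow}(ii) with an order that tends to infinity slowly. We get $x_n\in U$ such that $g(x_n)\ge\eps_n$ and, for each fixed $k\ge1$ and all large $n$,
\begin{equation}\label{eq:jets}
T_n^k|X_k(x_n)|\le T_n^{-a/2}.
\end{equation}
Let $\RR^*$ be the ultrapower of $\RR$ along a nonprincipal ultrafilter on $\NN$. Let $\epsilon,T,x$ be the classes of $(\eps_n),(T_n),(x_n)$. For $z\in\RR^*$, let $v(z)\in[-\infty,\infty]$ be the limit of $\log|z_n|/\log\eps_n$ along the ultrafilter. The quotient
\[
\mathbb K=[v>-\infty]\,/\,[v=+\infty]
\]
is Robinson's asymptotic field. On it, $v$ is a valuation onto $\RR$ with $v(\epsilon^r)=r$. Its residue field is formally real, because $v(\sum z_i^2)=2\min v(z_i)$.

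\emph{Step 2: a base point.} Consider the compact definable sets $Y\subset U$ with $v(\dist(x,Y))>0$. The set $U$ is one of them. Choose one of least dimension, and let $\bar x_n\in Y$ be nearest to $x_n$. For the class $\bar x$ we have $v(|x-\bar x|)>0$.

Let $\phi$ be analytic near $U$. We claim that $\phi(\bar x)=0$ or $v(\phi(\bar x))=0$. Otherwise $\phi(\bar x)\ne0$ and $v(\phi(\bar x))>0$. Let $Y_1$ be the closure of $Y\setminus[\phi=0]$ and let $Y_2=Y_1\cap[\phi=0]$. Then $Y_2$ is nonempty and $\dim Y_2<\dim Y$. The \L ojasiewicz inequality gives $\dist(\cdot,Y_2)\le C|\phi|^c$ on $Y_1$. So $v(\dist(x,Y_2))>0$, against minimality.

Let $\kk_0\subset\RR^*$ be the real closure of the field generated by all the $\phi(\bar x)$. By the claim, $v$ is trivial on $\kk_0$. Hence $\kk_0$ embeds in $\mathbb K$ and in its residue field.

\emph{Step 3: a formal solution.} By \eqref{eq:jets} and Step 2, there is a rational $\alpha>0$ such that every coefficient of
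\[
y(s)=x-\bar x+\sum_{k\ge1}\frac{T^kX_k(x)}{k!}s^k\in\mathbb K[[s]]^d
\]
has valuation at least $\alpha$. So the components of $y$ lie in the valued differential field $(\mathbb F,v,\partial)$ of Lemma~\ref{lem:gauss}. The valuation of a vector means the least valuation of its components.

Choose an integer $\ell\ge M/\alpha$. Let $F$ and $G$ be the Taylor polynomials of degree $\ell$ of $\nabla f(\bar x+\cdot)$ and $g(\bar x+\cdot)$ at $0$. Their coefficients lie in $\kk_0$. With $\omega=1/T$ and $b=\beta$ we have
\begin{equation}\label{eq:system}
\partial\omega=0,\quad v(\omega)=b,\quad v(y)\ge\alpha,\quad v\big(\omega\,\partial y+F(y)\big)\ge M,\quad v(G(y))\le1 .
\end{equation}
To see the last two conditions, note that $\bar x+y$ is the Taylor series of a trajectory with time rescaled by $T$. The $j$th differentials of the two Taylor remainders at a small point $w$ are $O(|w|^{\max(\ell+1-j,0)})$. By the chain rule, all derivatives at $s=0$ of these remainders along the trajectory have valuation at least $\alpha(\ell+1)\ge M$. This gives the fourth condition. It also gives the fifth, because $v(g(x))\le1<M$.

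\emph{Step 4: transfer to Puiseux series.} The residue field of $\mathbb F$ is formally real. A generic solution of a linear differential equation of positive order generates a purely transcendental extension, which is again formally real. Iterating, we embed this residue field in a formally real, linearly surjective differential field $\kk$.

By Theorem~\ref{th:scanlon}(i), $\mathbb F$ has a d-henselian extension $\mathbb L$ with residue field $\kk$ and value group $\RR$. It has many constants, namely the $\epsilon^r$. We equip it with the angular component that sends $z$ to the residue of $z\epsilon^{-v(z)}$. Consider also the Puiseux field
\[
\mathbb P=\bigcup_{j\ge1}\kk((\epsilon^{1/j})),
\]
with coefficientwise derivation and with the leading coefficient as angular component. It has residue field $\kk$, value group $\QQ$ and many constants. It is d-henselian, being a directed union of fields covered by Theorem~\ref{th:scanlon}(ii).

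The solvability of \eqref{eq:system} in $(\omega,y)$ is a first-order formula $\Phi(b)$ in a value group variable $b$. Its parameters are $\epsilon$ and the coefficients of $F,G$. Any differential polynomial over $\mathbb Z$ in these parameters is an element of $\kk_0[\epsilon]$. Its valuation and angular component are its order and its lowest coefficient, both in $\mathbb L$ and in $\mathbb P$.

By Theorem~\ref{th:scanlon}(iii), $\Phi(b)$ is therefore equivalent, in both fields, to one and the same formula about the ordered value group, with integer parameters. Divisible ordered abelian groups eliminate quantifiers. So the set of $b\in\RR$ for which $\Phi(b)$ holds in $\mathbb L$ is a finite union of rational points and of intervals with rational or infinite endpoints. Its rational elements satisfy $\Phi$ in $\mathbb P$. This set contains $\beta$. Hence \eqref{eq:system} has a solution in $\mathbb P$ for some rational $b\in[\beta,\bar b]$.

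Discarding the terms of order at least $M$ preserves \eqref{eq:system}. We may thus assume that $y=\sum y_r\epsilon^r$ and $\omega=\sum\omega_r\epsilon^r$ are finite sums.

\emph{Step 5: return to real functions.} We argue as in the embedding theorems of differential algebra, cf.\ \cite{Singer}. Choose a nonzero coefficient of $G(y)$ of order at most $1$. Let $e$ be the finite tuple in $\kk$ formed by the components of the $y_r$, the $\omega_r$, and the inverses of $\omega_b$ and of this coefficient. It satisfies finitely many polynomial equations $E_i(e,\partial e)=0$ over $\kk_0$. They state that the $\omega_r$ are constants, that the coefficients of $\omega\,\partial y+F(y)$ of order less than $M$ vanish, and that the two inverses are indeed inverses.

The restriction of $\partial$ to $\kk_0(e)$ extends to a derivation $\mathcal D$ of the finitely generated field $\kk_1=\kk_0(e,\partial e)$ into itself. After inverting one element of $\kk_0[e,\partial e]$, we obtain a finitely generated $\kk_0$-algebra that is stable under $\mathcal D$. Present it as $\kk_0[\mathsf z]/(Q_1,\dots,Q_J)$, with $e$ as the image of the first variables, and lift $\mathcal D$ to a polynomial vector field $\mathcal W$. Then
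\[
\mathcal WQ_i=\textstyle\sum_jA_{ij}Q_j
\]
for some polynomials $A_{ij}$. We may include among the $Q_j$ the polynomials $E_i$, with $\partial$ replaced by $\mathcal W$. The $Q_j$ have a common zero in the formally real field $\kk_1$. Since $\kk_0$ is real closed, they have one in $\kk_0$ by Tarski's theorem.

These are finitely many polynomial identities between elements of $\RR^*$. So they all hold at some index $n$, with $F,G$ replaced by the real Taylor polynomials at $\bar x_n$. From now on write $\bar x$ for this point of $U$. Along the integral curve of the real field $\mathcal W$ through the real common zero, the $Q_j$ solve a homogeneous linear system with zero initial data. They therefore vanish identically.

We obtain real analytic maps $y_r(s)$ and real constants $\omega_r$, with $\omega_b\ne0$, that satisfy the equations $E_i=0$ on a compact interval. For real $\eps>0$, set $p_\eps=\bar x+\sum\eps^ry_r$ and $\omega(\eps)=\sum\omega_r\eps^r$. Since $|p_\eps-\bar x|=O(\eps^\alpha)$,
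\[
\omega(\eps)p_\eps'+\nabla f(p_\eps)=O(\eps^M),\qquad g(p_\eps)=G(p_\eps-\bar x)+O(\eps^M).
\]
Letting $\eps\to0$ shows that $\bar x\in Z$. So $p_\eps$ takes its values in $U$, where $g\ge0$.

The first coefficient of $G(p_\eps-\bar x)$ that is not identically zero has order at most $1$. Shrink the interval so that this coefficient does not vanish. Then $g(p_\eps)\ge c\,\eps$. Shrink it again so that the first nonconstant $y_r$, if there is one, has nonvanishing derivative. Then \eqref{eq:river2} holds for small $\eps$.

Finally, reparametrize the interval affinely by $[0,1]$, reversing it if necessary so that $\omega_b>0$. Then $S=1/\omega(\eps)$ is of order $\eps^{-b}$, and $\eps^M\le C\eps S^{-2}$. Thus $p_\eps$ is a $C$-river of duration $S$ at height $c\,\eps$. The family $(p_\eps)$ is definable, so Proposition~\ref{prop:shadow} and \eqref{eq:beta} give $b\le\beta$. Hence $\beta=b\in\QQ$.
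\end{proof}

\subsection{Comparison with the classical talweg}

In this subsection $\min_Uf=0$ and $g=f$. Write $m(r)\sim c\,r^\theta$ as $r\to0$, so that $\theta\in[1/2,1)$ is the optimal \L ojasiewicz exponent. Let $\nu$ be the least exponent for which $f\ge c\dist(\cdot,Z)^\nu$ on $U$. The two inequalities below come from classical length estimates, and their extreme terms are known to coincide at an isolated zero \cite{Gw}.

\begin{proposition}[The talweg is exact at isolated minimizers]\label{prop:comparison}
One has
\[
1-2/\nu\le\beta\le2\theta-1 .
\]
If $Z$ is finite and $\theta>1/2$, then $T_0(\eps)\sim\int_\eps^{\bar r}m(r)^{-2}\dd r$ as $\eps\to0$, and so $\beta=2\theta-1$.
\end{proposition}

\begin{proof}
Along the flow, $\frac{\dd}{\dd t}f\le-m(f)^2$. So $T_0(\eps)\le\int_\eps^{\bar r}m^{-2}$ and $\beta\le2\theta-1$. Let $b\in(\beta,1)$. By the Cauchy--Schwarz inequality, a trajectory has length at most $(\eps T_0(\eps))^{1/2}\le C\eps^{(1-b)/2}$ between the levels $2\eps$ and $\eps$. Summing over dyadic levels gives $\dist(\cdot,Z)\le Cf^{(1-b)/2}$, that is, $b\ge1-2/\nu$.

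Let $Z$ be finite and put $\psi(r)=\int_0^r1/m$. As $r\to0$, the talweg $\pi(r)$ tends to some $x^*\in Z$. Its length up to the level $r$ is at least $\psi(r)$. Since $\pi$ is definable, this length is equivalent to $|\pi(r)-x^*|$.

Fix $K>1$. For small $\eps$, the trajectory from $\pi(K\eps)$ is short and so converges to $x^*$. Let $\tilde m(r)\ge m(r)$ be its slope at the level $r$. Its length $\int_0^{K\eps}1/\tilde m$ is at least $(1-o(1))\psi(K\eps)$. Hence
\[
\int_\eps^{K\eps}\Big(\frac1m-\frac1{\tilde m}\Big)=o(\eps^{1-\theta}),\qquad\text{and so}\qquad\int_\eps^{K\eps}\Big(\frac1{m^2}-\frac1{\tilde m^2}\Big)=o(\eps^{1-2\theta}).
\]
Thus $T_0(\eps)\ge\int_\eps^{K\eps}\tilde m^{-2}=(1-o(1))\int_\eps^{K\eps}m^{-2}$. Let $K\to\infty$.
\end{proof}

\begin{proposition}[Both inequalities can be strict]\label{prop:example}
Let $n\ge4$ be even. On $\RR^2$, set
\[
f=\tfrac14y^4-\tfrac23wy^3+\tfrac12w^2y^2,\qquad y=x_1^2+x_2^2-1,\quad w=x_2^n .
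\]
Let $U$ be the component of a small sublevel set that contains the unit circle. Then $T_0(\eps)$ is of exact order $\eps^{-5/8}$, and
\[
1-\frac2\nu=\frac12\;<\;\beta=\frac58\;<\;1-\frac1{2n}\le2\theta-1 .
\]
Each individual trajectory of the flow satisfies $f(x(t))=O(t^{-2})$.
\end{proposition}

The proof is in the Appendix. In this example $f(x(t))\le Ct^{-8/5}$ uniformly. The Cauchy--Schwarz inequality on dyadic time intervals then gives $|x(t)-x(\infty)|\le Ct^{-3/10}$ uniformly, for every $n$. The \L ojasiewicz argument gives the power $(1-\theta)/(2\theta-1)\le1/(4n-2)$ instead of $3/10$.

\section{The complexity exponent for the gradient method}

It remains to show that discrete trajectories cannot be slower than the flow by a power of $\eps$. We state the complete result.

\begin{theorem}[Exact complexity exponent]\label{th:main}
Under Assumption~\ref{ass}, the limit $\beta=\lim_N\beta_N$ is a rational number. For every $\gamma\in[0,2/L)$ there is $c>0$, and for every $\eta>0$ there is $C$, such that
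\[
c\,\eps^{-\beta}\le T_\gamma(\eps)\le C\eps^{-\beta-\eta}\qquad\text{for all small }\eps>0.
\]
\end{theorem}

\begin{proof}
The first assertion combines Theorems~\ref{th:formula} and~\ref{th:rational}. The lower bound is trivial if $\beta=0$. Otherwise it follows from Theorem~\ref{th:rational} and Proposition~\ref{prop:shadow}. For $\gamma=0$ the upper bound is \eqref{eq:beta}.

Let $\gamma>0$. Suppose that $T_\gamma(\eps)>T:=\eps^{-b}$ along a sequence $\eps\to0$, with $b>\beta$. Choose $b'\in(\beta,b)$, put $S=\eps^{-b'}$, and take $N\ge2$ with $(b-b')N\ge2b'+1$.

Apply Theorem~\ref{th:slow}(i) to a trajectory with $g>\eps$ up to time $T$, and rescale the interval $I$ to $[0,1]$. We obtain a polynomial $p$ that is within $C\eps S^{-2}$ of the trajectory at the nodes. Let $\tau=\gamma/S$ and $q(s)=(p(s+\tau)-p(s))/\tau$. At every node $s\le1-\tau$,
\[
g(p)\ge\eps/2,\qquad |S^{-1}q+\nabla f(p)|\le C\eps S^{-2}.
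\]
By (T1) both inequalities hold on an interval $J\subset[0,1-\tau]$ of length $c$. Let $V=\max_J|p'|$. By \eqref{eq:markov}, $V\le C$ and $|q-p'|\le C\tau V$ on $J$. Hence
\[
|S^{-1}p'+\nabla f(p)|\le C(V+\eps)S^{-2}\qquad\text{on }J.
\]
The arc $p(J)$ is within $o(1)$ of $U$, and $\nabla f=o(1)$ on it. So it approaches $Z$ and lies in $U$. Corollary~\ref{cor:poly}, applied to the flow, gives $T_0(\eps/8)\ge c\,\eps^{-b'}$ along the sequence. This contradicts \eqref{eq:beta}.
\end{proof}

\begin{corollary}[Exact uniform rate]
Suppose that $g=f-\min_Uf$ and $\beta>0$. For every $\gamma\in(0,2/L)$, the iterates $x_k=x(k\gamma)$ satisfy, as $k\to\infty$,
\[
c\,k^{-1/\beta}\le\max_{x_0\in U}\big(f(x_k)-\min_Uf\big)\le k^{-1/\beta+o(1)}.
\]
\end{corollary}

\begin{proof}
Values decrease along trajectories, so the middle term exceeds $\eps$ exactly when $T_\gamma(\eps)>k\gamma$.
\end{proof}

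\begin{remark}[On the sharpness of the upper bound]
One cannot take $\eta=0$ in Theorem~\ref{th:main}. At a nondegenerate minimizer, $\beta=0$ while $T_0(\eps)$ is of order $\log(1/\eps)$. We do not know whether $T_\gamma(\eps)=O(\eps^{-\beta}\log(1/\eps))$ always holds. Proposition~\ref{prop:flat} is proved by compactness and does not control its constants as $N$ grows.
\end{remark}

\appendix
\section{Appendix}

\subsection{Facts on valued differential fields}

We follow the terminology of \cite{ADH}. All fields and residue fields have characteristic zero. The derivation $\partial$ of a valued field is \emph{small} if it preserves the maximal ideal. It then induces a derivation on the residue field. A differential field is \emph{linearly surjective} if every nonzero linear differential operator over it is onto.

A valued field with small derivation is \emph{d-henselian} if its residue field is linearly surjective and the following holds. Let $P$ be a differential polynomial in one variable over the valuation ring, whose constant term has positive valuation and whose linear part has a coefficient of valuation zero. Then $P$ has a zero in the maximal ideal.

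The field has \emph{many constants} if every element of the value group is the valuation of a constant. An \emph{angular component} is a multiplicative map $\ac$ to the residue field that vanishes only at $0$, agrees with the residue map on units, and sends constants to constants.

\begin{theorem}[Scanlon \cite{Scanlon}; Aschenbrenner, van den Dries and van der Hoeven \cite{ADH}]\label{th:scanlon}
\leavevmode

{\rm(i)} Let $\mathbb F$ be a valued field with small derivation, and let $\kk$ be a linearly surjective differential field that extends its residue field. Then $\mathbb F$ has a d-henselian extension with residue field $\kk$ and the same value group.

{\rm(ii)} A spherically complete valued field with small derivation and linearly surjective residue field is d-henselian.

{\rm(iii)} Consider d-henselian fields with many constants and an angular component as structures with three sorts: the differential field, the differential residue field, and the ordered value group. Uniformly in these structures, every formula with field variables $z$ and value group variables $b$ is equivalent to a Boolean combination of formulas
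\[
\psi\big(\ac(q_1(z)),\dots,\ac(q_j(z))\big)\qquad\text{and}\qquad\psi'\big(v(q_1(z)),\dots,v(q_j(z)),b\big).
\]
Here the $q_i$ are differential polynomials over $\mathbb Z$, $\psi$ is a formula of the differential residue field, and $\psi'$ is a formula of the ordered value group.
\end{theorem}

Item (ii) is in \cite[Chapter 7]{ADH}. Item (i) follows from it and from the residue and immediate extensions of \cite[Sections 6.3 and 6.9]{ADH}. Item (iii) is the relative quantifier elimination of \cite[Section 8.3]{ADH}.

\begin{lemma}[Gauss valuation]\label{lem:gauss}
Let $\mathbb K$ have a valuation $v$ onto $\RR$ with formally real residue field. On the ring of series $P=\sum a_ks^k\in\mathbb K[[s]]$ with $\inf_kv(a_k)>-\infty$, the formula $v(P)=\inf_kv(a_k)$ defines a valuation. The fraction field $\mathbb F$ has a formally real residue field, and $\partial=\dd/\dd s$ is a small derivation on it.
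\end{lemma}

\begin{proof}
For $\eta>0$ and $P\ne0$, the minimum $v_\eta(P)=\min_k(v(a_k)+k\eta)$ is attained at finitely many indices. Rescale $s$ by an element of valuation $\eta$, normalize $P$, and reduce. The result is a nonzero polynomial over the residue field. Such polynomials form a domain in which a sum of nonzero squares is nonzero. Hence
\[
v_\eta(PQ)=v_\eta(P)+v_\eta(Q),\qquad v_\eta\big(\textstyle\sum P_i^2\big)=2\min_iv_\eta(P_i).
\]
Letting $\eta\to0$ gives the same identities for $v$, and they extend to $\mathbb F$. The second shows that $-1$ is not a sum of squares in the residue field. Finally, $v(\partial P)\ge v(P)$ for series. This passes to quotients by logarithmic differentiation.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

We write $\asymp$ for equality up to constant factors. The quadratic form $\frac14y^2-\frac23wy+\frac12w^2$ is positive definite, so $f\asymp y^2(y^2+w^2)$. Thus $|y|$ is small on $U$, while $w\ge0$ is bounded. The partial derivatives of $f$ in $y$ and $w$ are $y(y-w)^2$ and $y^2(w-\frac23y)$. Also
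\[
|\nabla y|^2=4(1+y),\qquad\langle\nabla y,\nabla w\rangle=2nw,\qquad|\nabla w|^2=n^2w^{2-2/n}.
\]
The flow therefore reads
\begin{align*}
\dot y&=-yQ,\qquad Q=4(1+y)(y-w)^2+2nwy\,(w-\tfrac23y),\\
\dot w&=-2nwy\,(y-w)^2-n^2w^{2-2/n}y^2(w-\tfrac23y).
\end{align*}
Let $\mathcal C=\{y>0,\ |y-w|\le y/4\}$. In $\mathcal C$ we have $w\asymp w-\frac23y\asymp y$. Outside it, $(y-w)^2\asymp y^2+w^2$. For small $\bar r$ it follows that
\begin{align}
Q&\asymp(y-w)^2+y^3,&|\dot w|&\le Cy^{1/2}|\dot y|&&\text{in }\mathcal C,\label{eq:in}\\
Q&\asymp y^2+w^2,&|\dot w|&\le Cw|\dot y|&&\text{outside }\mathcal C.\label{eq:out}
\end{align}
Hence $|y|$ decreases to $0$ along every trajectory, $Z$ is the unit circle, and $\nu=4$. On the curve $y=w$ we have $f\asymp w^4$ and $|\nabla f|\asymp w^{4-1/n}$. So $\theta\ge1-\frac1{4n}$.

By \eqref{eq:in}, $\frac{\dd}{\dd t}\log(w/y)\asymp|\dot y|/y$ in $\mathcal C$. So a trajectory crosses $\mathcal C$ at most once, and $y$ changes by a bounded factor during the crossing, say $y\asymp\eta$. There, $z=y-w$ satisfies $-\dot z\asymp\eta(z^2+\eta^3)$. The crossing thus takes a time at most
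\[
C\int_\RR\frac{\dd z}{\eta(z^2+\eta^3)}\le C\eta^{-5/2}.
\]
If the trajectory starts at $y=w=\eta$, it needs a time at least $c\eta^{-5/2}$ to reach $z=-\eta^{3/2}$. During this time $f\asymp\eta^4$. Therefore $T_0(\eps)\ge c\,\eps^{-5/8}$.

Conversely, consider the times at which $f>\eps$. Those spent in $\mathcal C$ have $\eta\ge c\,\eps^{1/4}$, so their measure is at most $C\eps^{-5/8}$. At the others, \eqref{eq:out} gives $Q\ge c\sqrt f\ge c\sqrt\eps$. Since $|y|\ge c\sqrt\eps$ and $\frac{\dd}{\dd t}\log|y|=-Q$, their measure is at most $C\eps^{-1/2}\log(1/\eps)$. Therefore $T_0(\eps)\le C\eps^{-5/8}$.

Finally, each trajectory eventually stays outside $\mathcal C$. By \eqref{eq:out}, $w$ is then either identically zero or bounded away from zero. In the first case $f\asymp y^4=O(t^{-2})$. In the second, $y$ decays exponentially.\qed

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005).

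\bibitem{ADH} M. Aschenbrenner, L. van den Dries, J. van der Hoeven, \emph{Asymptotic Differential Algebra and Model Theory of Transseries}, Ann. of Math. Studies 195, Princeton University Press, 2017.

\bibitem{AB} H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009).

\bibitem{BBMS} P. B\'egout, J. Bolte, T. Mariotti, F. J. Silva, Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent, arXiv:2604.11213.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010).

\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, B. Suter, From error bounds to the complexity of first-order descent methods for convex functions, \emph{Math. Program.} 165 (2017).

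\bibitem{CH} B. Choi, P.-K. Hung, Thom's gradient conjecture for nonlinear evolution equations, arXiv:2405.17510.

\bibitem{DK} D. D'Acunto, K. Kurdyka, Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials, \emph{Ann. Polon. Math.} 87 (2005).

\bibitem{DD} A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, \emph{Ann. Inst. Fourier} 67 (2017).

\bibitem{Ding} Y. Ding, Non-oscillation of real analytic gradient trajectories, arXiv:2612.21513.

\bibitem{DJK} T. Do, A. Jentzen, B. Kuckuck, Non-oscillation of gradient trajectories for definable potentials, arXiv:2612.33902.

\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).

\bibitem{GKKZ} C. W. Gear, T. J. Kaper, I. G. Kevrekidis, A. Zagaris, Projecting to a slow manifold: singularly perturbed systems and legacy codes, \emph{SIAM J. Appl. Dyn. Syst.} 4 (2005).

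\bibitem{Gw} J. Gwo\'zdziewicz, The \L ojasiewicz exponent of an analytic function at an isolated zero, \emph{Comment. Math. Helv.} 74 (1999).

\bibitem{Kreiss} H.-O. Kreiss, Problems with different time scales for ordinary differential equations, \emph{SIAM J. Numer. Anal.} 16 (1979).

\bibitem{Kuehn} C. Kuehn, Scaling of saddle-node bifurcations: degeneracies and rapid quantitative changes, arXiv:0807.1546.

\bibitem{Kur} K. Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998).

\bibitem{KMP} K. Kurdyka, T. Mostowski, A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, \emph{Ann. of Math.} 152 (2000).

\bibitem{LS} J.-M. Lion, P. Speissegger, A geometric proof of the definability of Hausdorff limits, \emph{Selecta Math.} 10 (2004).

\bibitem{Loj} S. \L ojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.

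\bibitem{MKT} S. Masiha, N. Kiyavash, P. Thiran, Sharp first-order lower bounds under $\alpha$-Polyak--\L ojasiewicz conditions, arXiv:2606.28278.

\bibitem{Paw} W. Paw\l ucki, Le th\'eor\`eme de Puiseux pour une application sous-analytique, \emph{Bull. Polish Acad. Sci. Math.} 32 (1984).

\bibitem{RB} Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

\bibitem{Scanlon} T. Scanlon, A model complete theory of valued $D$-fields, \emph{J. Symbolic Logic} 65 (2000).

\bibitem{Singer} M. F. Singer, The model theory of ordered differential fields, \emph{J. Symbolic Logic} 43 (1978).

\end{thebibliography}

\end{document}
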